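\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bone}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem}

\title{Exact and Approximate Equilibria in Networked Cournot Competition with a Consumer-Surplus Market Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bose, Cai, Low and Wierman showed that a networked Cournot market with linear demand and quadratic costs may have no generalized Nash equilibrium when its market maker maximizes consumer surplus. We strengthen this result in the same model. First, deciding whether an equilibrium exists is $\Sigma_2^p$-complete, even on star networks. Second, every market has an outcome at which all generators best respond exactly and the market maker can improve its payoff by a factor of at most $3$. The optimal universal factor $\rho^*$ lies between $12/5$ and $3$. When generators respond to imports with slope at most $\beta$, our upper and lower bounds differ by $O(\beta^4)$. Third, deciding existence is NP-hard for every fixed factor strictly between $1$ and $\rho^*$. The lower bounds on the factor and the last result use meshed networks in which some nodes have flat demand.
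\end{abstract}

\section{Introduction}

A wholesale electricity market is cleared by an operator who moves power between locations within the limits of the grid. Generators choose their output with this clearing in mind. The objective assigned to the operator therefore affects whether the market can settle at all.

Bose, Cai, Low and Wierman~\cite{bose} studied this effect in a Cournot game between generators and a market maker. Their main theorem says that a generalized Nash equilibrium (GNE) always exists under the social welfare and residual social welfare objectives, and that it can fail to exist under consumer surplus. They derive the failure from explicit inequalities on the line capacity in a family of two-node markets. This leaves open whether larger networks admit a comparable test, and how far from equilibrium a market can be forced to stay.

\emph{This paper determines how hard it is to recognize the markets that have an equilibrium under consumer surplus, and bounds the instability of those that do not.}

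\subsection{Contributions of this paper}

Our first result is that existence of a GNE is $\Sigma_2^p$-complete (Theorem~\ref{thm:exact}). This holds on stars with strictly decreasing demand at every node, with data written in binary. Unless $\mathrm{NP}=\mathrm{coNP}$, neither existence nor non-existence has certificates that can be checked in polynomial time. In particular, no efficiently checkable extension of the two-node criterion covers radial networks.

Our second result is an existence theorem for every network (Theorem~\ref{thm:approx}). Call an outcome a $\rho$-GNE if generators best respond exactly and the market maker cannot gain more than a factor $\rho$. Let $\beta<1/2$ be the largest absolute slope of a generator's best response. Then a $\rho$-GNE exists for $\rho=(1+\beta)/(1-\beta)<3$. For power networks this factor is optimal up to an additive $24\beta^4$, and no universal factor below $12/5$ is possible. It is exactly optimal if arbitrary polytopes of injections are allowed.

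Finally, the optimal universal factor $\rho^*$ is a computational threshold (Theorem~\ref{thm:gap}). A $\rho$-GNE always exists for $\rho>\rho^*$, and its existence is NP-hard to decide for $1<\rho<\rho^*$. This result and the lower bounds for power networks use meshed networks with some flat demand curves, which the model of~\cite{bose} permits. We do not determine $\rho^*$ exactly.

\subsection{Related literature}

\emph{Cournot competition with a market maker:} The closest work after~\cite{bose} is by Cai, Bose and Wierman~\cite{cai}. They drop the requirement that demand be non-negative and put weights $\theta_C,\theta_P,\theta_M$ on consumer, producer and merchandising surplus. For compact convex constraints they prove existence when $2\theta_M\ge\theta_C$ or $\theta_M+\theta_P>\theta_C$. Consumer surplus satisfies neither condition. Como, Fagnani, Massai and Vanelli~\cite{como} allow nonlinear demand and multi-market producers, and prove existence under concavity assumptions. We know of no earlier complexity classification or approximate existence theorem for consumer surplus.

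\emph{Complexity of equilibria:} For network Cournot games without a market maker, Abolhassani et al.~\cite{abol} give algorithms, and Hajiaghayi and Mahdavi~\cite{haji} locate thresholds for PPAD-hardness. These results concern concave games, where the task is to find an equilibrium that is known to exist. Carvalho, Lodi and Pedroso~\cite{carvalho} prove that existence is $\Sigma_2^p$-complete for integer programming games. Their reduction can choose payoffs and integrality constraints freely, whereas our strategies are continuous and our payoffs are prescribed by the market.

\emph{Approximate equilibria:} Obtaining an approximate equilibrium from a surrogate potential is a familiar method in weighted congestion games~\cite{cara}. For those games, Christodoulou et al.~\cite{chris} convert non-existence examples into hardness results, and Theorem~\ref{thm:gap} follows their plan with a different construction. It also uses the connection between two-prover games and quadratic programming developed in~\cite{bellare,feige}; see~\cite{brieden} for the hardness of norm maximization over polytopes.

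\section{Problem Formulation}

We recall the model of~\cite{bose} and introduce a convenient parametrization.

\subsection{Notation}

Vector inequalities are coordinatewise, $\bone$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. In computational statements all data are rational and written in binary.

\subsection{Network model}

The network is connected, and its lines have positive admittances and finite positive capacities. Node $k$ has inverse demand $a_k-b_kd_k$, where $a_k>0$ and $b_k\ge0$. Its consumption is $d_k=q_k+r_k$, the sum of local production $q_k$ and the net inflow $r_k$ chosen by the market maker. Flows follow the DC model: a line carries its admittance times the difference of the voltage angles at its ends. With shift-factor matrix $H$ and capacity vector $f$, the market maker chooses from
\[
S(q)=\{r\in P: q+r\ge0\},\qquad P=\{r: |Hr|\le f,\ \bone^\top r=0\}.
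\]
The set $P$ is a polytope containing $0$.

\subsection{Generator profit}

Generator $k$ chooses $q_k\ge0$ to maximize $q_k(a_k-b_k(q_k+r_k))-c_kq_k^2$, where $c_k>0$. Its unique best response is
\begin{equation}\label{eq:br}
q_k(r)=\big(\bar q_k-\beta_k(\bar q_k+r_k)\big)_+,\qquad
\beta_k=\frac{b_k}{2(b_k+c_k)},\qquad \bar q_k=\frac{a_k}{b_k+2c_k}.
\end{equation}
Call a node \emph{active} if $b_k>0$. We specify an active node by any triple $b_k>0$, $\beta_k\in(0,1/2)$, $\bar q_k>0$; the original parameters are then $c_k=b_k(1-2\beta_k)/(2\beta_k)$ and $a_k=\bar q_k(b_k+2c_k)$. A node with $b_k=0$ is \emph{passive}. Its output is the constant $\bar q_k$, which can be any positive number.

\subsection{Market maker objective}

The market maker maximizes consumer surplus. For linear demand, twice the consumer surplus equals
\[
W(q,r)=\sum_k b_k(q_k+r_k)^2,
\]
and we take $W$ as its payoff.

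\subsection{Competitive model}

By~\eqref{eq:br}, $q_k(r)+r_k=\max\{(1-\beta_k)(\bar q_k+r_k),r_k\}$, which has the same sign as $\bar q_k+r_k$. Hence $(q(r),r)$ is feasible exactly when $r$ lies in the polytope $Q=S(\bar q)$. We call the points of $Q$ \emph{states}, and the points of $S(q(r))$ \emph{deviations} from $r$. Every state satisfies $q(r)\le\bar q$, so every deviation is again a state.

For $\rho\ge1$, a state $r$, together with the outputs $q(r)$, is a \emph{$\rho$-GNE} if
\[
W(q(r),r')\le\rho\,W(q(r),r)\qquad\text{for all } r'\in S(q(r)).
\]
The case $\rho=1$ is the GNE of~\cite{bose}.

\section{Existence of equilibrium}

We ask two questions. Can one tell from the data whether a GNE exists? If none exists, for which $\rho$ is there a $\rho$-GNE? This section answers the first, and Section~\ref{sec:approx} treats the second.

\begin{theorem}\label{thm:exact}
Under the consumer surplus objective, deciding whether a market has a GNE is $\Sigma_2^p$-complete. It remains so for star networks with $b_k>0$ at every node.
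\end{theorem}

Hardness of the market maker's own optimization problem does not suffice here. The reduction needs exponentially many candidate equilibria, each protected against deviations to the others. This protection comes from the constraint $q+r\ge0$: a generator that faces imports cuts its output, which limits the power that can be withdrawn from its node.

We reduce from the following problem.

\begin{known}[Stockmeyer~\cite{stock}, Wrathall~\cite{wrath}]
Given a Boolean circuit $\varphi(x,y)$ with $x\in\{0,1\}^m$, it is $\Sigma_2^p$-complete to decide whether some $x$ satisfies $\varphi(x,y)=0$ for all $y$.
\end{known}

The next lemma, proved in the Appendix, puts this problem in arithmetic form. It combines the usual digit encoding for subset sum~\cite{karp} with the standard device of adding one default solution~\cite{blass}.

\begin{lemma}\label{lem:code}
From $\varphi$ one can compute in polynomial time positive integers $v_1,\dots,v_N,V$ with $N\ge m+2$, $v_{N-1}=v_N$ and $\sum_kv_k<2V$ that have the following properties. Call $\xi\in\{0,1\}^N$ a \emph{solution} if $v^\top\xi=V$, call $(\xi_1,\dots,\xi_m)$ its \emph{prefix}, and call $\xi_{N-1},\xi_N$ its \emph{twins}.
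\begin{itemize}
\item[(i)] No solution has both twins equal to $1$.
\item[(ii)] Each $x$ is the prefix of exactly one solution with both twins equal to $0$, its \emph{default}.
\item[(iii)] A solution with prefix $x$ and unequal twins, called a \emph{witness}, exists if and only if $\varphi(x,y)=1$ for some $y$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
We prove membership, construct the star, and then verify the two directions of the reduction.

\emph{Step 1: Membership.} Let $r$ be a GNE and let $\hat r$ be a vertex of the smallest face of $Q$ containing $r$. The same constraints are tight at $r$ in $Q$ and in $S(q(r))$. Hence both points $r\pm t(\hat r-r)$ are deviations for small $t>0$. Their average payoff is $W(q(r),r)+t^2\sum_kb_k(\hat r_k-r_k)^2$, so $\hat r_k=r_k$ at every active node. Thus $q(\hat r)=q(r)$, and $\hat r$ is also a GNE.

A convex function attains its maximum over a polytope at a vertex. A GNE therefore exists if and only if there is a vertex $\hat r$ of $Q$ such that no vertex of $S(q(\hat r))$ gives a larger payoff. All these vertices have polynomial bit length, so the problem is in $\Sigma_2^p$.

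\emph{Step 2: The star.} Apply Lemma~\ref{lem:code} and put $K=54m^3$ and $\Lambda=K^{m+1}$. Let $L$ be a large integer and $\epsilon=L^{-3}$. Every constant implied by $O(\cdot)$ in this proof is independent of $L$ and bounded by a fixed polynomial in $K^mNV$. We can therefore take $L$ to be a sufficiently large fixed power of $K^mNV$, and all data have polynomial bit length. Define
\[
(w_k,\omega_k)=
\begin{cases}
(Lv_k-K^{2k},\ \Lambda Lv_k-2K^{3k}), & k\le m,\\
(Lv_k,\ \Lambda Lv_k), & m<k\le N-2,\\
(Lv_k,\ \Lambda Lv_k+1), & k\in\{N-1,N\}.
\end{cases}
\]
The star has $N$ \emph{item} leaves, $m$ \emph{switch} leaves and a hub, with the following data.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
 & b & \beta & \bar q & \text{line capacity}\\ \hline
\text{item }k & \omega_k/w_k^2 & \epsilon & \frac{1+\epsilon}{1-\epsilon}\cdot\frac{w_k}{2} & w_k/2\\
\text{switch }i & K^{-i} & 1/3 & K^{2i}/2 & K^{2i}/2\\
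\text{hub} & \epsilon & \epsilon & L\big(V-\frac12\sum_kv_k\big) &
\end{array}
\]
Write the inflow of item $k$ as $w_k(\xi_k-\frac12)$ and that of switch $i$ as $K^{2i}(\sigma_i-\frac12)$. At the hub, $\bar q+r$ equals
\[
s=LV-w^\top\xi-\sum_{i\le m}K^{2i}\sigma_i .
\]
The states are the pairs $(\xi,\sigma)\in[0,1]^{N+m}$ with $s\ge0$. Note that $\epsilon s\le1$. By~\eqref{eq:br}, item $k$ produces $w_k(\frac12+\epsilon(1-\xi_k))$, switch $i$ produces $K^{2i}(\frac12-\frac13\sigma_i)$, and the hub produces $\epsilon s$ less than its $\bar q$. The deviations from $(\xi,\sigma)$ are thus given by
\begin{equation}\label{eq:dev}
\xi'\in[0,1]^N,\qquad \sigma/3\le\sigma'\le\bone,\qquad s'\ge\epsilon s .
\end{equation}
With $F(\xi)=\sum_k\omega_k\xi_k^2$, the payoff of a deviation is
\begin{align}
&\sum_k\omega_k\big(\xi'_k+\epsilon(1-\xi_k)\big)^2+\sum_iK^{3i}(\sigma'_i-\sigma_i/3)^2+\epsilon(s'-\epsilon s)^2\label{eq:pay}\\
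&\qquad=F(\xi')+\sum_iK^{3i}(\sigma'_i-\sigma_i/3)^2+O(1/L).\label{eq:pay2}
\end{align}
The payoff is strictly convex, so every optimal deviation is a vertex of~\eqref{eq:dev}. That set is a box cut by one half-space, so a vertex has at most one fractional $\xi'_k$. We use the following estimates, proved in the Appendix.

\begin{lemma}\label{lem:round}
(a) Let $(\xi,\sigma)$ be a state with at most one fractional $\xi_k$ and with $F(\xi)\ge\Lambda LV-O(1)$. Then the nearest $0$--$1$ vector $\hat\xi$ is a solution, and $w^\top(\xi-\hat\xi)=O(1)$.

(b) Let $\xi\in[0,1]^N$ differ in at most one coordinate from a solution $\hat\xi$ with prefix $x$, and let $e=w^\top(\xi-\hat\xi)=O(1)$. Then $w^\top\xi=LV-\sum_iK^{2i}x_i+e$ and
\[
F(\xi)=\Lambda LV-2\sum_iK^{3i}x_i+\hat\xi_{N-1}+\hat\xi_N+2\Lambda\min\{e,0\}+O(1/L).
\]
\end{lemma}

\emph{Step 3: A GNE yields a prefix with no witness.} Let $(\xi,\sigma)$ be a GNE. It is an optimal deviation from itself, so at most one $\xi_k$ is fractional. Exchanging the twins is a deviation, and by~\eqref{eq:pay} it gains exactly $2\epsilon\omega_N(\xi_{N-1}-\xi_N)^2$. Hence $\xi_{N-1}=\xi_N$.

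Another deviation keeps $\sigma$ and takes for $\xi'$ the default of the prefix $\bone$, with its first coordinate lowered by $1/w_1$. It is feasible because $s'\ge1$. Comparing payoffs gives $F(\xi)\ge\Lambda LV-O(1)$. By Lemma~\ref{lem:round}(a), $\xi$ rounds to a solution $\hat\xi$ with $e=w^\top(\xi-\hat\xi)=O(1)$. Its twins are equal, so it is the default of some $x$.

Suppose $x$ has a witness. Add $e/w_N$ to the twin of the witness that equals $0$ if $e\ge0$, and to the twin that equals $1$ otherwise. By Lemma~\ref{lem:round}(b), the resulting $\xi'\in[0,1]^N$ satisfies $w^\top\xi'=w^\top\xi$ and $F(\xi')=F(\xi)+1+O(1/L)$. Then $(\xi',\sigma)$ is a profitable deviation by~\eqref{eq:pay2}, a contradiction.

\emph{Step 4: A prefix with no witness yields a GNE.} Let $x$ have no witness, let $\xi$ be its default, and put $\sigma=x$. This is a state with $s=0$. Let $(\xi',\sigma')$ be an optimal deviation. We show that it equals $(\xi,\sigma)$.

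In the coordinates $w_k\xi'_k$ and $K^{2i}\sigma'_i$, the set~\eqref{eq:dev} is a box with integer endpoints cut by an integer bound on the sum of the coordinates. Its vertices are therefore integral. Optimality gives $F(\xi')\ge F(\xi)-O(1)$, so by Lemma~\ref{lem:round} the vector $\xi'$ rounds to a solution $\hat\xi'$, with prefix $x'$ say. Put
\[
u_i=K^{2i}(\sigma'_i-x'_i)\quad(i\le m),\qquad u_{m+1}=w^\top(\xi'-\hat\xi').
\]
These are integers with $\sum_iu_i=-s'\le0$, and $|u_i|\le K^{2i}$ for $i\le m$. The gain of the deviation is non-negative, so~\eqref{eq:pay2} and Lemma~\ref{lem:round}(b) give
\begin{equation}\label{eq:gain}
\sum_{i=1}^{m+1}g_i\ge-1-O(1/L)>-2,
\end{equation}
where $g_{m+1}=2K^{m+1}\min\{u_{m+1},0\}$ and
\[
g_i=K^{3i}\Big[(\sigma'_i-x_i/3)^2-\tfrac49x_i-2(x'_i-x_i)\Big]\qquad(i\le m).
\]
For $i\le m$, write $\tau=\sigma'_i-x'_i$. There are four cases.
\[
\begin{array}{c|c|l}
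(x_i,x'_i) & \text{range of }\tau & g_i/K^{3i}\\ \hline
(0,0) & [0,1] & \tau^2\\
(1,1) & [-2/3,0] & \tau(\tau+4/3)\le2\tau/3\\
(0,1) & [-1,0] & (1+\tau)^2-2\le\tau-1\\
(1,0) & [1/3,1] & (\tau-1/3)^2+14/9\le2\le18\tau^2
\end{array}
\]
Thus $g_i\le-\frac23K^i|u_i|$ whenever $u_i\le0$, including for $i=m+1$. If $u_i>0$, then $g_i\le18K^{-i}u_i^2$ for $i\le m$, and $g_i=0$ for $i=m+1$.

Suppose $u\ne0$, and let $u_j$ be its smallest entry. Then $u_j\le-1$ and $u_i\le m|u_j|$ for all $i$. Consider $i\le m$ with $u_i>0$. If $i<j$, then
\[
g_i\le18K^iu_i\le18mK^{j-1}|u_j|.
\]
If $i>j$, then $|u_j|\le K^{2j}$, and so
\[
g_i\le18K^{-i}m^2u_j^2\le18m^2K^{j-1}|u_j|.
\]
Summing gives $\sum_ig_i\le(18m^3/K-\frac23)K^j|u_j|\le-K/3$, which contradicts~\eqref{eq:gain}.

Hence $u=0$. The case $(1,0)$ cannot then occur, and every $g_i\le0$. The case $(0,1)$ would give $g_i=-K^{3i}$, again contradicting~\eqref{eq:gain}. So $\sigma'=x'=x$, and $\xi'=\hat\xi'$ is a solution with prefix $x$. The only such solution is $\xi$, so $(\xi,\sigma)$ is a GNE.

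By Lemma~\ref{lem:code}(iii), the star has a GNE exactly when some $x$ satisfies $\varphi(x,y)=0$ for all $y$.
\end{IEEEproof}

\section{Approximate equilibria and their limits}\label{sec:approx}

We now bound how much the market maker must forgo for the market to settle. For $0\le\beta<1/2$, define
\[
\overline\rho(\beta)=\frac{1+\beta}{1-\beta},\qquad
\underline\rho(\beta)=\frac{1+\beta+12\beta^3}{(1-\beta)(1+12\beta^3)}.
\]

\begin{theorem}\label{thm:approx}
Let the market maker maximize consumer surplus.
\begin{itemize}
\item[(a)] In every market, each maximizer of $W(\bar q,\cdot)$ over $Q$ is a $\overline\rho(\beta)$-GNE, where $\beta=\max_k\beta_k$. In particular, a $3$-GNE exists.
\item[(b)] For each rational $\beta\in(0,1/2)$ and $1\le\rho<\underline\rho(\beta)$, some market with rational data and all $\beta_k\in\{0,\beta\}$ has no $\rho$-GNE.
\item[(c)] Part (a) remains true if $P$ is any polytope in $\{\bone^\top r=0\}$ with $Q\neq\emptyset$, not necessarily containing $0$. In this larger class the factor $\overline\rho(\beta)$ is optimal for every $\beta\in(0,1/2)$.
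\end{itemize}
\end{theorem}

Part (a) is a two-step rule: clear the market as though the outputs were $\bar q$, and then let the generators respond. Its guarantee does not depend on the size, topology or capacities of the network. The bounds satisfy
\[
\overline\rho(\beta)-\underline\rho(\beta)=\frac{12\beta^4}{(1-\beta)(1+12\beta^3)}\le24\beta^4 .
\]
For example, markets with $c_k\ge b_k$ at all nodes have $\beta\le1/4$, and the optimal factor for that class lies between $92/57\approx1.614$ and $5/3$.

For the lower bounds, observe that the game depends on the network and the passive nodes only through the projection $R$ of $Q$ onto the active coordinates. We call $R$ the \emph{active set}. States can be regarded as points $r\in R$, and deviations as points $r'\in R$ with $q(r)+r'\ge0$. This defines a $\rho$-GNE for any set $R\subseteq\{r\ge-\bar q\}$. We need three lemmas, proved in the Appendix.

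\begin{lemma}\label{lem:net}
Fix active nodes, a matrix $A\ge0$ with no zero column, a vector $h>0$ and a number $\delta>0$, all rational. Let $R(h)=\{r\ge-\bar q:Ar\le h\}$. By adding passive nodes and lines, one can build in polynomial time a market whose active set $R$ satisfies $R(h)\subseteq R\subseteq R(h+\delta\bone)$. One passive node, the \emph{ground}, has output equal to the total capacity of its lines.
\end{lemma}

\begin{lemma}\label{lem:open}
Let $R\subseteq\{r\ge-\bar q\}$ be compact and convex, contain $0$, and have no $\rho$-GNE. Then every set $R'$ with $R\subseteq R'\subseteq\{r\ge-\bar q\}$ that lies in a sufficiently small neighborhood of $R$ also has no $\rho$-GNE.
\end{lemma}

\begin{lemma}\label{lem:body}
Let $0<\beta<1/2$, $1\le\rho<\underline\rho(\beta)$ and $\psi(t)=t^2+12\beta^3t$. Put $X=\{x\in[0,1]^n:\frac1n\sum_k\psi(x_k)\le\psi(\beta)\}$. If $n$ is large, then for each $x\in X$ there is $x'\in X$ with $x'\ge\beta x$ and
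\[
\|x'-\beta x\|^2>\rho(1-\beta)^2\|x\|^2 .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
\emph{Part (a).} Let $r$ maximize $W(\bar q,\cdot)$ over $Q$, and put $s=\bar q+r\ge0$. By~\eqref{eq:br}, $q_k(r)=\bar q_k-\gamma_ks_k$ for some $\gamma_k\in[0,\beta_k]$, so consumption is $d_k=(1-\gamma_k)s_k$. Let $r'$ be a deviation and put $d'=q(r)+r'\ge0$. Then $r'\in Q$ and $\bar q_k+r'_k=d'_k+\gamma_ks_k$. Both summands are non-negative, so
\[
\sum_kb_k\big((d'_k)^2+\gamma_k^2s_k^2\big)\le W(\bar q,r')\le W(\bar q,r)=\sum_kb_ks_k^2 .
\]
It follows that
\[
W(q(r),r')\le\sum_kb_k(1-\gamma_k^2)s_k^2=\sum_k\frac{1+\gamma_k}{1-\gamma_k}\,b_kd_k^2\le\overline\rho(\beta)\,W(q(r),r).
\]

\emph{Part (b).} Take $n$ active nodes with $b_k=1$ and $\beta_k=\bar q_k=\beta$, and write $r=x-\beta\bone$. For $x\in[0,1]^n$ we have $q(r)=\beta(\bone-x)$, and hence
\begin{equation}\label{eq:x}
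q(r)+r=(1-\beta)x,\qquad q(r)+r'=x'-\beta x .
\end{equation}
By Lemma~\ref{lem:body}, the compact convex set $R_0=X-\beta\bone$ has no $\rho$-GNE for large $n$. It contains $0$.

Within $\{r\ge-\bar q\}$, the set $R_0$ is defined by the bounds $x_k\le1$ and the linearizations of the constraint on $\sum_k\psi(x_k)$ at the rational points of $[0,1]^n$. These inequalities have non-negative rational coefficients and hold at $r=0$. By compactness, finitely many of them, slightly relaxed, give $A$, $h>0$ and $\delta>0$ such that $R_0\subseteq R(h)$ and $R(h+\delta\bone)$ lies in any prescribed neighborhood of $R_0$. Lemmas~\ref{lem:net} and~\ref{lem:open} now give the market.

\emph{Part (c).} The proof of (a) used only that $Q$ is compact and nonempty. For optimality, take the active nodes of (b). Allow those $x\ge0$ in which any $j$ coordinates sum to at most $1+\beta+\dots+\beta^{j-1}$, for $1\le j\le n$. Balance the inflows by one passive node with large output.

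Such an $x$ is weakly majorized by $(1,\beta,\dots,\beta^{n-1})$, so $\|x\|^2\le1/(1-\beta^2)$ and $\min_kx_k\le2/n$. Obtain $x'$ from $\beta x$ by raising a smallest coordinate to $1$. Then $x'$ satisfies the same constraints. By~\eqref{eq:x} it is a deviation with payoff at least $(1-1/n)^2$, while the payoff at $x$ is at most $(1-\beta)^2/(1-\beta^2)=1/\overline\rho(\beta)$. Letting $n$ grow excludes every $\rho<\overline\rho(\beta)$.
\end{IEEEproof}

Let $\rho^*$ be the infimum of those $\rho$ for which every market on a power network with rational data has a $\rho$-GNE. Letting $\beta\to1/2$ in Theorem~\ref{thm:approx} gives
\[
12/5\le\rho^*\le3 .
\]
Below this threshold, allowing approximation does not make existence easy to test. The proof of the following result is in the Appendix.

\begin{theorem}\label{thm:gap}
Fix $1<\rho_1\le\rho_2<\rho^*$. On general networks, with passive nodes allowed, it is NP-hard to distinguish markets that have a $\rho_1$-GNE from markets that have no $\rho_2$-GNE. In particular, this holds whenever $1<\rho_1\le\rho_2<12/5$.
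\end{theorem}

\section{Conclusion and future work}

With linear demand and quadratic costs, the non-existence found in~\cite{bose} is $\Sigma_2^p$-hard to rule out even on a star. Its size is nevertheless bounded: some outcome satisfies every generator exactly and the market maker within a factor $3$. The exact value of $\rho^*$ remains open, as does its counterpart for radial networks. Our star construction uses numbers of exponential magnitude, so the complexity of exact existence for polynomially bounded data is also open.

\appendix

\subsection*{Proof of Lemma~\ref{lem:code}:}

Introduce a new input $z$ and build a NAND circuit for $(z\wedge[y=0])\vee(\neg z\wedge\varphi(x,y))$ in which every input feeds a gate. Use one $0$--$1$ variable for each input and each gate, with $x$ listed first. For a gate with inputs $\alpha,\alpha'$ and output $o$, add a new $0$--$1$ variable $t$ and the equation
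\[
\alpha+\alpha'+2o+t=3 .
\]
It forces $o$ to be the NAND of $\alpha$ and $\alpha'$, and it determines $t$. Add an equation setting the output of the circuit to $1$. Finally, add the twins and the equation $z+\xi_{N-1}+\xi_N=1$. The $0$--$1$ solutions of this system satisfy (i)--(iii).

Multiply the equations by $1,6,6^2,\dots$, starting with the twin equation, and add them to obtain $v^\top\xi=V$. Each left side lies in $\{0,\dots,5\}$, so the solutions are unchanged. All $v_k$ are positive and $v_{N-1}=v_N$. Twice the right side minus the sum of the coefficients is $-1$ for the twin equation and $1$ for every other equation. Hence $2V-\sum_kv_k\ge5$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:round}:}

(a) Let $k$ be the fractional coordinate, or any coordinate if there is none. From $s\ge0$ we get $v^\top\xi\le V+O(1/L)$. Also
\[
F(\xi)=\Lambda L\big(v^\top\xi-v_k\xi_k(1-\xi_k)\big)+O(1),
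\]
so $v^\top\xi-v_k\xi_k(1-\xi_k)\ge V-O(1/L)$. Together these give $v^\top\xi=V+O(1/L)$ and $|\xi_k-\hat\xi_k|\le2\xi_k(1-\xi_k)=O(1/L)$. The integer $v^\top\hat\xi$ is then within $O(1/L)$ of $V$, so it equals $V$. Since $w_k=O(L)$, we also have $w^\top(\xi-\hat\xi)=O(1)$.

(b) The formula for $w^\top\xi$, and the formula for $F$ when $e=0$, follow from the definitions. Otherwise $\xi_k=\hat\xi_k+e/w_k$ for some $k$, where $\hat\xi_k=0$ if $e>0$ and $\hat\xi_k=1$ if $e<0$. Since $\omega_k/w_k=\Lambda+O(1/L)$,
\[
F(\xi)-F(\hat\xi)=\frac{\omega_k}{w_k}\Big(2\hat\xi_ke+\frac{e^2}{w_k}\Big)=2\Lambda\min\{e,0\}+O(1/L).
\]
This proves the lemma. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:net}:}

Choose a rational $\eta>0$ such that all row and column sums of $\eta A$ are below $1$. Add the ground and, for each row $j$, a passive \emph{monitor} with output $\eta h_j$. Whenever $A_{jk}>0$, join monitor $j$ to active node $k$ with admittance $\eta A_{jk}$. Join each active node and each monitor to the ground, choosing the admittance so that the total admittance at that node is $1$.

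Set the angle of the ground to $0$, and let $\theta$ and $\vartheta$ be the angles of the active nodes and of the monitors. Their respective net inflows are
\[
r=\eta A^\top\vartheta-\theta,\qquad
\tilde r=\eta A\theta-\vartheta=-\eta Ar-(I-\eta^2AA^\top)\vartheta .
\]
Choose the capacity of the line from monitor $j$ to the ground so that it imposes $|\vartheta_j|\le\eta\delta/2$. Give every other line the capacity $\max_{r\in R(h)}\|r\|_\infty$, which is finite and can be found by linear programming. Set the output of the ground as in the statement, so that its consumption is automatically non-negative.

Each $r\in R(h)$ is obtained from $\vartheta=0$ and $\theta=-r$. Conversely, every state has $\tilde r\ge-\eta h$ and $\|(I-\eta^2AA^\top)\vartheta\|_\infty\le\eta\delta$, so $Ar\le h+\delta\bone$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:open}:}

At any state, $q_k(r)$ and $q_k(r)+r_k$ are non-negative. They are not both zero, because $q_k(r)>0$ when $r_k=0$. Hence
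\begin{equation}\label{eq:half}
q(r)+r/2>0 .
\end{equation}
If the lemma fails, there are sets shrinking to $R$ with $\rho$-GNE $r^{(t)}$ that converge to some $r\in R$. Take a deviation $r'\in R$ with $W(q(r),r')>\rho W(q(r),r)$. Moving $r'$ slightly toward $r/2\in R$ keeps this inequality and gives $q(r)+r'>0$. By continuity both strict inequalities hold with $r^{(t)}$ in place of $r$ for large $t$, a contradiction. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:body}:}

Put $\kappa=12\beta^3$ and $C=\psi(\beta)=\beta^2+\kappa\beta$. For $x\in X$, let
\[
\mu=\frac1n\sum_kx_k,\qquad \nu=\frac1n\sum_kx_k^2,\qquad y=\frac{\mu-\nu}{1-\mu}.
\]
Then $\nu+\kappa\mu\le C$. By Jensen's inequality every point of $X$ has mean at most $\beta$. Since $\mu^2\le\nu\le\mu$, we have $0\le y\le\mu\le\beta$.

\emph{The deviation.} The point $\beta x$ satisfies the constraint of $X$ with slack $B=C-\beta^2\nu-\kappa\beta\mu$, and
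\begin{equation}\label{eq:B}
B\ge(1-\beta)C,\qquad B\ge(1-\beta)\big((1+\beta)\nu+\kappa\mu\big).
\end{equation}
Starting from $\beta x$, raise coordinates to $1$ in increasing order of $x_k$, and stop just before leaving $X$. The process stops because $\bone\notin X$. Call the result $x'$, and let $J$ be the set of raised coordinates. Each step uses at most $(1+\kappa)/n$ of the slack. The total used is therefore at least $(1-\eta_n)B$, where $\eta_n=(1+\kappa)/(n(1-\beta)C)$. For large $n$ this is positive, so $x'\ne\beta x$. This settles the case $x=0$, and we assume $\nu>0$ from now on.

Let $p=|J|/n$, and let $\bar y$ be the mean of $x_k$ over $J$. Since $x'\in X$, we have $p\le\beta\le1-\mu$. The number $y$ is the average of the $x_k$ with weights $(1-x_k)/(n(1-\mu))$, each at most $1/|J|$. As $J$ contains the smallest coordinates, $\bar y\le y$. Jensen's inequality gives
\[
(1-\eta_n)B\le p\big(\psi(1)-\psi(\beta\bar y)\big)=p(1-\beta\bar y)(1+\kappa+\beta\bar y),
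\]
and a second application gives
\begin{equation}\label{eq:pump}
\frac1n\|x'-\beta x\|^2\ge p(1-\beta\bar y)^2\ge(1-\eta_n)B\,\frac{1-\beta y}{1+\kappa+\beta y}.
\end{equation}

\emph{The ratio.} Put $D=C+(C-\kappa)y$. From $\nu=(1+y)\mu-y$ we obtain
\[
D\mu-(C+y)\nu=y(C-\nu-\kappa\mu)\ge0 .
\]
Thus $D>0$ and $\mu\ge(C+y)\nu/D$. Moreover, $(1+\beta)D+\kappa(C+y)=(1+\beta+\kappa)(C+\beta^2y)$. Combining these facts with~\eqref{eq:B} and~\eqref{eq:pump} yields
\[
\frac{\|x'-\beta x\|^2}{(1-\beta)^2\|x\|^2}\ge(1-\eta_n)\,\underline\rho(\beta)\,
\frac{(1+\kappa)(1-\beta y)(C+\beta^2y)}{(1+\kappa+\beta y)D}.
\]
In the last fraction, the numerator minus the denominator is $y\,\ell(y)$, where
\[
\ell(y)=(1+\kappa)\big(\kappa(1-\beta)-\beta C-\beta^3y\big)-\beta D
\]
is affine in $y$. For $0<\beta<1/2$,
\begin{align*}
\ell(0)/\beta^3&=(1+\kappa)(11-12\beta-12\beta^2)-1-12\beta^2\ \ge\ 1-12\beta^2(1-2\beta)\ \ge\ \tfrac59,\\
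\ell(\beta)/\beta^3&=(1+\kappa)(11-13\beta-12\beta^2)-(1+\beta+\kappa)\ \ge\ \tfrac32(1+\kappa)-(1+\beta+\kappa)\ >\ 0 .
\end{align*}
So $\ell\ge0$ on $[0,\beta]$, and the ratio is at least $(1-\eta_n)\underline\rho(\beta)$. This exceeds $\rho$ for large $n$, uniformly in $x$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:gap}:}

A label cover instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ without isolated vertices, an alphabet $\Gamma$, and maps $\pi_{uv}:\Gamma\to\Gamma$ for $uv\in\mathcal E$. A labeling satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

\begin{known}[Arora et al.~\cite{almss}, Raz~\cite{raz}]
For every $\delta>0$ there is a finite alphabet $\Gamma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of them.
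\end{known}

\emph{A fixed unstable market.} Choose $\rho_3\in(\rho_2,\rho^*)$ and a rational market with no $\rho_3$-GNE. Attach to any of its nodes a new passive node with output $t$, through a line of capacity $t$. As $t\to0$, the active set decreases to the original one. By Lemma~\ref{lem:open}, for a small rational $t>0$ the resulting market $G$ has no $\rho_3$-GNE.

Let $U(r)$ be the best payoff of a deviation from a state $r$ of $G$. It is at most some constant $\bar U$. It is also bounded away from zero, since it is at least $W(q(r),r/2)$, which is continuous and positive by~\eqref{eq:half}. Because $U(r)>\rho_3W(q(r),r)$, there is a constant $\Delta>0$ with
\begin{equation}\label{eq:Delta}
U(r)\ge\rho_2W(q(r),r)+\Delta\qquad\text{for all states $r$ of $G$.}
\end{equation}
Fix rational constants in the following order. Take $M\ge8\bar U/(\rho_1-1)$, then $0<\delta<\Delta/(4\rho_2M)$ with its alphabet $\Gamma$, and then $0<\epsilon<1/(2|\Gamma|)$ with $\overline\rho(\epsilon)\le(1+\rho_1)/2$.

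\emph{A market for label cover.} For each $u\in\mathcal U$ and $\lambda\in\Gamma$, create an active node $(u,\lambda)$ with $b_{u\lambda}=M\deg(u)/|\mathcal E|$ and $\beta_{u\lambda}=\bar q_{u\lambda}=\epsilon$. Write $s=\bar q+r$. Impose $\sum_{(u,\lambda)\in T}s_{u\lambda}\le1$ for the following sets $T$:
\begin{itemize}
\item the sets $\{u\}\times\Gamma$;
\item for each $v\in\mathcal V$, all nonempty sets of pairs $(u,\lambda)$ with $uv\in\mathcal E$ whose images $\pi_{uv}(\lambda)$ are distinct.
\end{itemize}
Each set has at most $|\Gamma|$ elements. There are thus polynomially many constraints, and all are strict at $r=0$. Lemma~\ref{lem:net} gives a market $G'$ in which every $s\ge0$ satisfying them is a state, and every state satisfies them with right side $2$. Let $\Psi$ be the maximum of $\sum b_{u\lambda}s_{u\lambda}^2$ over the states of $G'$.

If a labeling satisfies all edges, its indicator on $\mathcal U\times\Gamma$ is a state, so $\Psi\ge M$. Conversely, given any state, label the vertices independently. Give $u$ the label $\lambda$ with probability at least $s_{u\lambda}/2$. Give $v$ the label $\lambda'$ with probability at least the largest $s_{u\lambda}/2$ for which $uv\in\mathcal E$ and $\pi_{uv}(\lambda)=\lambda'$. The two families of constraints make these choices possible. The edge $uv$ is then satisfied with probability at least $\sum_\lambda s_{u\lambda}^2/4$. So $\Psi\le4\delta M$ if no labeling satisfies more than a fraction $\delta$ of the edges.

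\emph{The combined market.} Merge the new passive node of $G$ with the ground of $G'$, adding their outputs. The merged node is a cut vertex whose consumption is automatically non-negative. The active set is therefore the product of the two active sets, and the payoffs add.

Suppose $\Psi\ge M$. Take any state of $G$ and a state of $G'$ that attains $\Psi$. The payoff $W'$ from $G'$ is at least $(1-\epsilon)^2\Psi\ge M/4$. By Theorem~\ref{thm:approx}(a), every deviation pays at most $\bar U+\overline\rho(\epsilon)W'\le\rho_1W'$. This state is a $\rho_1$-GNE.

Suppose instead that $\Psi\le4\delta M$. At every state the payoff from $G'$ is at most $\Psi<\Delta/\rho_2$. By~\eqref{eq:Delta}, a deviation within $G$ pays more than $\rho_2$ times the total payoff. Hence there is no $\rho_2$-GNE. \hfill$\blacksquare$

\end{document}
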